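# Max-Quantile Fair Reinforcement Learning with the Optimal Number of Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile fairness selects one policy for $n$ agents with conflicting rewards by making the worst rank that any agent assigns to it as high as possible. Recent work gave an algorithm for this problem that makes $O(n)$ calls to a policy optimization oracle at fixed accuracy. Its analysis bounds an additive error $\eta$ in the returns, which need not bound the error $\epsilon$ in the quantiles. In this paper we determine the optimal number of calls for both errors together. It is $\Theta\big(n\log(2+1/(\sqrt n\,\eta+\epsilon/\sqrt n))\big)$. Thus a guarantee on the quantiles themselves costs $\Theta(n\log(n/\epsilon))$ calls, independently of the reward scales, and $O(n)$ calls cannot provide one. In the generic case, where the individually optimal policies have affinely independent returns, a return error of $\eta$ needs only $O(\eta^{-2}\log n)$ calls. This is exponentially fewer than before, and it is optimal whenever it is below the general bound. Our algorithms optimize only nonnegative combinations of the agents' rewards. Our lower bounds hold for randomized algorithms that may optimize any reward function.

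## 1 Introduction

A policy that acts for many people must reconcile reward functions that have no common unit. Policy aggregation (Alamdari et al., 2024) does so by comparing ranks. Each agent scores a policy by the probability that it is at least as good as a random reference policy. A *max-quantile fair* policy maximizes the smallest score, and we write $q^*$ for the optimum.

Korkmaz (2026) brought this rule to environments that are accessible only through a policy optimization oracle. The reference distribution there is uniform on the convex hull of the return vectors of the $n$ individually optimal policies. The main theorem states that $O(n)$ oracle calls suffice. Of these, $n$ construct the reference distribution. The other $O(\eta^{-2}\log n\log(1/\eta))$ run multiplicative weights inside a binary search.

The proof of that theorem shows that each agent's *return* is within $\eta$ of a target. A small loss in return can, however, move an agent from the median to the bottom of its ranking. So it remained open how many calls are needed to guarantee *quantiles*. It also remained open whether the guarantee on returns requires one call per agent. We address both issues through one question:

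*How many policy optimization calls does max-quantile fairness require?*

**Our Results.** Call a policy $(\epsilon,\eta)$-fair if adding $\eta$ to every return would give every agent quantile at least $q^*-\epsilon$. Call an instance *simplicial* if the $n$ optimal return vectors are affinely independent. This includes the linearly independent case, which Korkmaz (2026) identifies as the typical one.

**Theorem 1.1** (Informal)**.** *The optimal number of oracle calls for finding an $(\epsilon,\eta)$-fair policy is of order*

$$Q(n,\epsilon,\eta)=n\ln\left(2+\frac{1}{\sqrt n\,\eta+\epsilon/\sqrt n}\right).$$

*On simplicial instances with $\epsilon\ge e^{-\sqrt n}$, it is of order $\min\{\eta^{-2}\ln n,\;Q(n,\epsilon,\eta)\}$.*

Theorem 6.5 is the formal statement. Table 1 lists three consequences.

| Guarantee | Korkmaz (2026) | This paper |
|---|---|---|
| Fixed $\epsilon,\eta>0$, simplicial | $O(n)$ | $\Theta(\log n)$ |
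| Return error $\eta$ | $O(n+\eta^{-2}\log n\log\frac1\eta)$ | $\Theta(n\log(2+\frac1{\sqrt n\eta}))$ |
| Quantile error $\epsilon$, no return error | not established | $\Theta(n\log\frac n\epsilon)$ |

Table 1: Number of oracle calls. Our bound in the second row is always $O(n+\sqrt n/\eta)$.

**Technical Overview.** Every call on a weighted sum of rewards certifies an upper bound on $q^*$. Using this bound as the current target removes the binary search. We then choose the weights by the center of gravity method.

For quantile error, we measure each return against its range on the reference polytope. The rescaled returns can be arbitrarily negative, but the volume argument needs only an upper bound on them. For return error, we let the search leave the probability simplex, so that a large Gaussian neighborhood of the best weights survives every cut. On simplicial instances, all $n$ quantile functions can be estimated from the optimal policies of a few random agents.

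The lower bounds face two obstacles. An arbitrary reward can single out actions that no weighted sum of the agents' rewards would reveal. We prevent this by duplicating actions at very different frequencies. Also, hardness in returns need not imply hardness in quantiles. We therefore embed a string guessing problem in an instance whose return distributions are steep at the optimal value.

## 2 Related Work

Quantile fairness is due to Babichenko et al. (2024). Alamdari et al. (2024) applied it to MDPs with known transitions and proved $q^*\ge1/e$. The closest work is Korkmaz (2026), from which we take the reference distribution, the oracle formulation, and the use of multiplicative weights. We know of no earlier lower bound on the number of calls for this problem.

Reductions to a scalar solver are known for convex constraints (Miryoosefi et al., 2019), max-min group rewards (Eaton et al., 2025), and leximin fairness (Hartman et al., 2024). Gladin et al. (2022) apply cutting planes to the dual of a constrained MDP. These guarantees concern returns rather than ranks. The center of gravity method is due to Levin (1965) and Newman (1965). Recovering a mixture from the cuts follows the idea of accuracy certificates (Nemirovski et al., 2010). Bounding volumes through Šidák's inequality is an idea of Gluskin (1989).

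Obozov and Gasnikov (2026) give tight bounds in every dimension for Euclidean Lipschitz minimization. Applied directly to our dual problem, which has Lipschitz constant $\sqrt n$, their bound is $O(n\log(1/\eta))$. At $\eta=n^{-1/2}$ this is a factor $\log n$ above ours.

Klein and Young (2015) prove lower bounds for packing and covering with a linear optimization oracle at moderate accuracy. Our high-accuracy construction adapts the nested intervals of Nemirovsky and Yudin (1983) and the string guessing argument of Braun et al. (2017). What we add is its realization in quantiles and its extension to arbitrary reward queries.

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex in $\mathbb R^n$, and $\mathbf 1$ for the all-ones vector. Vector inequalities are coordinatewise. The volume of a convex set is taken in its affine hull.

**Multi-objective MDPs.** A finite multi-objective MDP (MOMDP) has $n\ge2$ reward functions $R_i:\mathcal S\times\mathcal A\to[0,1]$. The return of agent $i$ is $J_i(\pi)=(1-\gamma)\mathbb E_\pi\sum_{t\ge0}\gamma^tR_i(s_t,a_t)$, and $J=(J_1,\dots,J_n)$. A mixed policy $\mu$ is a distribution over policies, with $J(\mu)=\mathbb E_{\pi\sim\mu}J(\pi)$. The achievable return vectors form a polytope.

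**The oracle.** An algorithm knows everything except the transitions. The oracle is a fixed map that takes a reward $r:\mathcal S\times\mathcal A\to\mathbb R$ and gives back an optimal policy $\pi$ for $r$, together with $J(\pi)$. This is the information used by Korkmaz (2026). We count calls and allow arbitrary computation between them. An algorithm must work for every such oracle, and it may output any mixed policy.

**Standard facts.** We use the following results.

- **(F1)** A hyperplane through the centroid of a convex body leaves between $1/e$ and $1-1/e<2/3$ of the volume on each side (Grünbaum, 1960).
- **(F2)** A nonconstant linear function of a uniform point in a convex body has a log-concave density and a log-concave tail (Prékopa, 1973). The density is at most $1/\sigma$, where $\sigma$ is the standard deviation (Lovász & Vempala, 2007, Lemma 5.5).
- **(F3)** Centered jointly Gaussian variables satisfy $\Pr[|Z_k|\le c_k\ \forall k]\ge\prod_k\Pr[|Z_k|\le c_k]$ (Šidák, 1967).
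- **(F4)** The empirical CDF of $m$ i.i.d. samples is uniformly within $\delta$ of the true CDF, except with probability $2e^{-2m\delta^2}$ (Massart, 1990).
- **(F5)** A uniform $\beta\in\Delta_n$ is a normalized vector of independent $\mathrm{Exp}(1)$ variables. The variable $\langle a,\beta\rangle$ has mean $\bar a=\frac1n\sum_ja_j$ and variance $\frac1{n(n+1)}\sum_j(a_j-\bar a)^2$.

## 4 Fairness with Quantile Error and Return Error

Let $\pi_i^*$ be the oracle's answer for $R_i$, and let $\mathcal K^*=\mathrm{conv}\{J(\pi_1^*),\dots,J(\pi_n^*)\}$. Let $F_i$ be the CDF of coordinate $i$ of a uniform point in $\mathcal K^*$. The optimal quantile is

$$q^*=\max_\mu\min_iF_i(J_i(\mu)).$$

By (F1), the centroid of $\mathcal K^*$ shows that $q^*\ge1/e$.

**Definition 4.1** (Approximate max-quantile fairness). A mixed policy $\mu$ is *$(\epsilon,\eta)$-fair* if $F_i(J_i(\mu)+\eta)\ge q^*-\epsilon$ for all $i$.

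Up to the strictness of an inequality, the case $\eta=0$ is Definition 4.2 of Korkmaz (2026). The guarantee proved in Appendix D of that paper has $\eta>0$.

To see the difference, take one state and $n$ actions, where action $i$ pays 1 to agent $i$ and 0 to the others. Then $F_i(v)=1-(1-v)^{n-1}$ and $q^*=F_i(1/n)\ge1/2$. Every policy is $(0,1/n)$-fair, including one that leaves $n-1$ agents at quantile zero.

Coordinate $i$ ranges over an interval on $\mathcal K^*$. Let $r_i$ be its length, and let $t_i(q)$ be its smallest point with $F_i\ge q$. The path $t:[0,1]\to[0,1]^n$ is continuous and nondecreasing, and some mixed policy has $J\ge t(q^*)$.

If $r_i=0$, then $F_i$ jumps from 0 to 1. **When $\eta=0$, we assume $r_i>0$ for all $i$.** No quantitative bound on $r_i$ is needed, and nothing is assumed when $\eta>0$.

## 5 The Limits of Oracle-Efficient Fairness

In this section $n$ exceeds an absolute constant, $0<\epsilon\le10^{-3}$, and $0\le\eta\le10^{-3}$. Put $\nu=\sqrt n\,\eta+\epsilon/\sqrt n$. An algorithm *succeeds* on a class of instances if, on each of them, it outputs an $(\epsilon,\eta)$-fair policy with probability at least $2/3$.

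Our hard instances have $r_i>0$ and a unique optimal return vector for every agent. Thus $\mathcal K^*$ does not depend on how ties are broken.

### 5.1 High accuracy needs superlinearly many calls

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, if $\nu\le c$, succeeding on simplicial instances requires $\Omega(n\log(1/\nu))$ calls.*

The proof is in Section B. At $\eta=0$ the bound is $\Omega(n\log(n/\epsilon))$. Hence the $O(n)$ bound of Korkmaz (2026) must be read with an error in the returns. It cannot hold for quantile error alone, even at constant $\epsilon$.

### 5.2 The cost of learning the reference distribution

At lower accuracy, the difficulty is that the quantile functions are themselves unknown.

**Theorem 5.2.** *Succeeding on simplicial instances requires $\Omega(\min\{n,\eta^{-2}\log n\})$ calls.*

**Theorem 5.3.** *Succeeding on all instances requires $\Omega(n)$ calls.*

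The proofs are in Sections C and D. All three lower bounds use the reduction in Section A.

## 6 Oracle-Optimal Algorithms for Max-Quantile Fair Reinforcement Learning

### 6.1 Bounding the quantile with one call

Let $t:[0,1]\to[0,1]^n$ be any continuous nondecreasing path. A level $a$ is *attainable* if some mixed policy has $J\ge t(a)$. Assume that level 0 is attainable, and fix scales $c_1,\dots,c_n>0$.

---

**Algorithm 1** $\mathrm{Probe}(w)$, for $w\in\Delta_n$

1. Call the oracle on $\sum_iw_iR_i/c_i$ to obtain $\pi$.
2. Let $q\in[0,1]$ be the largest level with $\sum_iw_i(J_i(\pi)-t_i(q))/c_i\ge0$.
3. **Return** $\pi$ and the vector $y$ with $y_i=(J_i(\pi)-t_i(q))/c_i$.

---

**Lemma 6.1.** *Every probe has $\langle w,y\rangle\ge0$. If a convex combination of probe vectors is at least $-\delta\mathbf 1$, then the corresponding mixed policy has $J_i\ge t_i(a)-\delta c_i$ for every $i$ and every attainable $a$.*

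*Proof.* By optimality of $\pi$, every attainable $a$ satisfies the inequality in step 2. So $q$ exists, $q\ge a$, and $\langle w,y\rangle\ge0$. Monotonicity gives $J_i(\pi)\ge t_i(a)+c_iy_i$. Now average over the probes. $\square$

### 6.2 Computing a max-quantile fair policy

---

**Algorithm 2** Max-quantile fairness by centroid cuts

**Input:** a convex set $V$, a radius $\delta$, a rule for the scales, and a number of rounds $T$.

1. Compute $\pi_1^*,\dots,\pi_n^*$, the quantile path $t$, and the scales.
2. Repeat $T$ times:
   - Let $u$ be the centroid of $V$, and let $w$ be an $\ell_1$-nearest point of $\Delta_n$.
   - If $\|u-w\|_1\le\delta$, set $(\pi,y)=\mathrm{Probe}(w)$, and **return** $\pi$ if $y\ge0$.
   - Otherwise choose $y\in[-1,1]^n$ with $\langle y,u-w'\rangle\ge\delta$ for all $w'\in\Delta_n$.
   - Replace $V$ by $\{v\in V:\langle y,v-u\rangle\le0\}$.
3. **Return** the mixture of probed policies whose averaged probe vector has the largest minimum coordinate.

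---

The vector in the "otherwise" branch exists by $\ell_1$–$\ell_\infty$ duality and costs no call. Two choices of input give the two guarantees.

**Theorem 6.2.** *Let $\epsilon\in(0,1)$ and $\eta\ge0$. Take $V=\Delta_n$, $\delta=\epsilon/n$, and $T=\lceil3n\ln(2n/\epsilon)\rceil$. Take $c_i=r_i$ if $r_i>0$, and $c_i=\eta$ otherwise. Then Algorithm 2 returns an $(\epsilon,\eta)$-fair policy with $O(n\log(n/\epsilon))$ calls.*

**Theorem 6.3.** *Let $\eta\in(0,1)$. Take $V=\{v:\|v\|_1\le2\}$, $\delta=\min\{\eta/2,n^{-1/2}\}$, $c_i=1$, and $T=\lceil3n\ln(23/(\sqrt n\delta))\rceil$. Then Algorithm 2 returns a $(0,\eta)$-fair policy with $O(n\log(2+1/(\sqrt n\eta)))$ calls.*

Both proofs are in Section E.

### 6.3 Estimating quantiles from a sample of agents

On a simplicial instance, $F_i$ depends only on the multiset $\{J_i(\pi_j^*)\}_{j\in[n]}$. One sample of indices $j$ estimates these multisets for all $i$ at once.

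---

**Algorithm 3** Max-quantile fairness with logarithmically many calls

1. Set $\delta=\eta/17$ and $k=\lceil\delta n\rceil$. Draw $\lceil\ln(6n)/(2\delta^2)\rceil$ independent uniform agents $j$, and compute their policies $\pi_j^*$.
2. For each $i$, let $\hat H_i$ be the empirical CDF of the sampled values $J_i(\pi_j^*)$. Define $\hat a^i\in\mathbb R^n$ by $\hat a^i_j=0$ for $j\le k$, and $\hat a^i_j=\min\{v:\hat H_i(v)\ge(j-k)/n\}$ for $j>k$.
3. Let $\hat t_i$ be the quantile path of $\langle\hat a^i,\beta\rangle$ for uniform $\beta\in\Delta_n$. Use $\hat t$ and unit scales in all probes.
4. For $l=1,\dots,T=\lceil4\delta^{-2}\ln n\rceil$, set $(\pi_l,y^l)=\mathrm{Probe}(w^l)$, where $w_i^l\propto\exp(-\frac\delta2\sum_{l'<l}y_i^{l'})$.
5. **Return** the uniform mixture of $\pi_1,\dots,\pi_T$.

---

**Theorem 6.4.** *Let $0<\epsilon\le1/e$ and $17\ln(1/\epsilon)/n\le\eta\le1$. On a simplicial instance, Algorithm 3 makes $O(\eta^{-2}\log n)$ calls and returns an $(\epsilon,\eta)$-fair policy with probability at least $2/3$.*

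The proof is in Section F.

**Welfare.** Korkmaz (2026) also maximizes welfare at a given level $q\le q^*$. To do so here, append $\frac1n\sum_iR_i$ as reward $n+1$ with unit scale, and use the path $a\mapsto(t(q),a)$, or $a\mapsto(\hat t(q),a)$ in Algorithm 3. The arguments for the probe loops apply in dimension $n+1$. They give the same fairness guarantees at level $q$. By Lemma 6.1, the average return is at most $\epsilon/n$ (Theorem 6.2) or $\eta$ (Theorems 6.3 and 6.4) below the best among policies with $J\ge t(q)$.

### 6.4 The optimal number of calls

**Theorem 6.5.** *Let $n$ be sufficiently large, $0<\epsilon\le10^{-3}$, and $0\le\eta\le10^{-3}$. The least worst-case number of calls needed to succeed on all instances is $\Theta(Q(n,\epsilon,\eta))$, and a deterministic algorithm attains it. If $\epsilon\ge e^{-\sqrt n}$, the least number on simplicial instances is $\Theta(\min\{\eta^{-2}\log n,Q(n,\epsilon,\eta)\})$.*

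*Proof.* If $\eta\ge\epsilon/n$, then $1/(\sqrt n\eta)\le2/\nu$, and Theorem 6.3 gives $O(Q)$. Otherwise $2n/\epsilon\le8/\nu^2$, and Theorem 6.2 gives $O(Q)$.

For the simplicial upper bound, Theorem 6.4 applies when $\eta\ge17/\sqrt n$. For smaller $\eta$ we have $Q=O(n+\sqrt n/\eta)=O(\eta^{-2})$, so the general bound suffices.

If $\nu\le c$, Theorem 5.1 gives both lower bounds. Otherwise $Q=\Theta(n)$, and Theorems 5.3 and 5.2 give them. $\square$

## 7 Discussion and Future Work

The cost of max-quantile fairness depends sharply on how error is measured. On generic instances, constant errors in both returns and quantiles cost $\Theta(\log n)$ calls. A constant error in the quantiles alone costs $\Theta(n\log n)$.

Our results count calls to an exact oracle, and each returned policy is still evaluated under all $n$ rewards. Exact centroids are expensive to compute. The volume arguments need only that each cut removes a third of the volume, which suggests using sampled centroids (Bertsimas & Vempala, 2004), but we have not analyzed running time. The lower bounds use very large action sets. We leave open the complexity with noisy evaluations, and the simplicial case with $\epsilon<e^{-\eta n/17}$ and $\eta\gg\sqrt{\log n/n}$.

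## A Reducing Arbitrary Rewards to Admissible Queries

A *slot family* has three parts:

- a finite set $\Omega$ of terminal states, each with a *payoff* vector in $[-1,1]^n$;
- a random parameter $\theta$ with finite support;
- an ordered list $p_0,\dots,p_D$ of distributions on $\Omega$, called *slots*, all but $p_0$ of which may depend on $\theta$.

The payoff of a slot is its expected payoff vector. In our families each agent has a unique best slot.

A labeling $\chi:[A]\to\{0,\dots,D\}$ defines an MOMDP $\mathcal M(\theta,\chi)$ with $A$ actions and $\gamma=1/2$. At the start state, action $a$ earns nothing and moves to a state drawn from $p_{\chi(a)}$. Terminal states are absorbing, and one with payoff $g$ has reward vector $(\mathbf 1+g)/2$. An expected payoff $x$ therefore gives $J=(\mathbf 1+x)/4$.

If $\chi$ is onto, then $F_i$ and $q^*$ depend only on $\theta$. In Sections A–D we express $F_i$ in payoff units, and put

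$$\eta'=4\eta+\epsilon/n.$$

A *slot query* consists of values $v\in\mathbb R^\Omega$ and bonuses $b_0,\dots,b_D$. Its answer is the first slot $j$ maximizing the *score* $b_j+\langle v,p_j\rangle$, together with $p_j$. The query is *admissible* if $b_j\le b_k$ whenever $k<j$ and slot $j$ has not been an answer before.

**Lemma A.1.** *Suppose an algorithm succeeds with at most $T$ calls on all $\mathcal M(\theta,\chi)$ with $\chi$ onto. Then there is a randomized procedure, not given $\theta$, that makes at most $T$ admissible slot queries and does the following with probability at least $0.65$. It outputs a convex combination $x$ of the payoffs of slot 0 and the answered slots such that*

$$F_i(x_i+\eta')\ge q^*-\epsilon\quad\text{for all }i.\tag{1}$$

*Proof.* **Translating a call.** Given a reward $r$, set $v(\omega)=\max_ar(\omega,a)$. Sort the actions by decreasing reward at the start state, breaking ties by index. Let $b_j$ be the start reward of the first action labeled $j$. The best return available through label $j$ is half the score of slot $j$.

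We use the oracle that plays the first action of the winning slot, and the first maximizing action at each terminal state. It ignores labels that do not occur. A procedure that knows $\chi$ can simulate this oracle with one slot query.

**The labeling.** Let $\kappa>0$ be small and $A=\lceil\kappa^{-D-1}\rceil$. Independently for each action and each $j\in[D]$, give the action mark $j$ with probability $\kappa^j$. Let $\chi(a)$ be the largest mark of $a$, or 0 if it has none. Define $\chi^{-j}$ in the same way, ignoring mark $j$.

For $\kappa\le1/3$, label $k$ has probability at least $\kappa^k/2$ under $\chi$, and also under $\chi^{-j}$ if $k\ne j$. So $\chi$ is onto with probability $1-o(1)$. Throughout this proof, $o(1)$ refers to $\kappa\to0$.

Fix $\theta$ and the algorithm's coins. The estimates below are uniform in both. Fix $j\in[D]$, and call the first $K=\lceil\kappa^{1/2-j}\rceil$ actions in a query's order its *head*. Consider the run on $\chi^{-j}$, stopped after $T$ calls with an arbitrary output if necessary. With probability $1-o(1)$, it has three properties.

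1. *Every head contains every label $k<j$ under $\chi^{-j}$.* For a fixed query this fails with probability at most $D\exp(-\kappa^{-1/2}/2)$. Over all sequences of answers, the algorithm can make at most $T(A(D+1))^T$ different queries. This number is polynomial in $1/\kappa$, so a union bound applies.
2. *No head contains an action with mark $j$.* The run is independent of these marks, so the failure probability is at most $TK\kappa^j=o(1)$.
3. *The output starts with a $j$-marked action with probability at most $\epsilon/(2nD)$.* By the same independence, this probability has expectation $\kappa^j$. Apply Markov's inequality.

Suppose the three properties hold. At each query of this run, every slot $k\ne j$ has the same first action under $\chi$ as under $\chi^{-j}$. For $k<j$ this follows from properties 1 and 2. For $k>j$ the sets of actions labeled $k$ coincide. By induction, the run on $\chi$ agrees with the run on $\chi^{-j}$ until slot $j$ is first an answer.

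Up to and including that query, the head contains all labels $k<j$ and no label $j$, so $b_j\le b_k$. If slot $j$ is never an answer, the two outputs agree, and property 3 bounds the weight on slot $j$.

**The procedure.** Take a union bound over $j$, and choose $\kappa$ so that the total failure probability is at most $0.01$. The procedure draws $\chi$ and simulates the algorithm. It stops if $\chi$ is not onto or if a query would be inadmissible. At the end, it moves all weight on unanswered slots to slot 0. Outside the failure event, this changes each payoff by at most $\epsilon/n$. Hence (1) holds with probability at least $2/3-0.01>0.65$. $\square$

Two of our families use *keys*. These are terminal states $\mathrm{key}_j$ with payoff $e_j$, for $j$ in a specified set of agents. For $\xi\in(0,1)$ and a terminal state $\omega$, let $[\omega;j]$ put mass $1-\xi$ on $\omega$ and mass $\xi$ on $\mathrm{key}_j$. For $j'\ne j$, the *decoy* $[\omega;j,j']$ is the average of $[\omega;j]$ and $[\omega;j']$. A query *tests* $j$ if $\mathrm{key}_j$ is the unique key of largest value. Each query tests at most one index.

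**Lemma A.2.** *If all decoys $[\omega;j,j']$ precede the slot $[\omega;j]$, then the first admissible query answered by $[\omega;j]$ tests $j$.*

*Proof.* The slot must score strictly more than each of these decoys, and its bonus is no larger. Thus $v(\mathrm{key}_j)>v(\mathrm{key}_{j'})$ for all $j'\neq j$. $\square$

## B Proof of Theorem 5.1

We construct a family whose last slot is needed for fairness and is hidden behind $\Omega(n\log(1/\nu))$ random bits.

**The reference simplex.** Let $m$ be the largest power of two with $4m\le n$, so $m>n/8$. Let $H$ be an $m\times m$ Hadamard matrix, and set

$$\rho=m^{-1/2},\qquad v_0=n^{-3/4},\qquad\lambda=20\sqrt n\,(v_0+\eta').$$

For large $n$ and small $c$, we have $\lambda\le1/2$.

Identify the first $4m$ agents $i$ with the triples $(d_i,a_i,s_i)\in[m]\times\{\pm1\}^2$. For $k\in[m]$, define $h_k\in\mathbb R^n$ by $h_k(i)=a_iH_{k,d_i}$ on these agents and zero elsewhere. Extend $s$ to a vector with sum zero and entries $\pm1$, except that $s_n=0$ when $n$ is odd.

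Let $X=I/2+\lambda ss^\top$. When $n$ is odd, replace its last row by its first row with entries 1 and $n$ exchanged. The matrix $X$ is nonsingular, since it is positive definite for even $n$ and block triangular with nonsingular blocks for odd $n$. Its rows are permutations of one another. Each row has its unique maximum $1/2+\lambda$ on the diagonal.

The first $n$ slots lead deterministically to terminal states whose payoffs are the columns of $X$. All other slots will have payoffs below $1/2$ in every coordinate. The instance is therefore simplicial, and all agents have the same CDF $F$.

Each row has mean $1/(2n)$ and mean square between $\lambda^2(n-1)/n$ and $\lambda^2+1/n$. By (F5), $F$ has mean $\bar v=1/(2n)$ and standard deviation $\sigma$ between $\lambda/(2\sqrt n)$ and $2\lambda/\sqrt n$. That is,

$$10(v_0+\eta')\le\sigma\le40(v_0+\eta').$$

Put $\Gamma=\eta'+90\epsilon\sigma$. We claim that

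$$F(v_0+\Gamma)-F(v_0+\eta')>\epsilon.\tag{2}$$

Let $G=1-F$. Chebyshev's inequality gives $G(\bar v-3\sigma)\ge8/9$, and (F1) gives $G(\bar v)\le1-1/e$. The logarithm of the ratio of these bounds exceeds $1/3$. By concavity, $\ln G$ has slope at most $-1/(9\sigma)$ to the right of $\bar v$. Also, (F1) and (F2) give $G(v_0+\eta')\ge1/e-1/10>1/4$. The left side of (2) is thus at least $(1-e^{-10\epsilon})/4>\epsilon$.

**The hidden slots.** Let $L=\lfloor\log_9(\rho/(16\Gamma))\rfloor$. Since $\sqrt n\,\Gamma=O(\nu+\epsilon n^{-1/4})=O(\sqrt\nu)$, we have $L\ge1$ and $L=\Omega(\log(1/\nu))$ for small $c$.

Draw independent uniform signs $\theta_{k,l}$ for $k\in[m]$ and $l\in[L]$. Define

$$z_{k,l}=\sum_{l'<l}\theta_{k,l'}3^{-l'},\qquad z_k=z_{k,L+1},\qquad f_{k,l}(z)=3^{-l}\Big(\tfrac123^{-l}-\theta_{k,l}(z-z_{k,l})\Big).$$

Then $|z_k|\le1/2$ and $\theta_{k,l}(z_k-z_{k,l})\ge3^{-l}/2$. Hence $f_{k,l}(z_k)\le0$.

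Add terminal states with payoffs $\pm h_k$ and $\pm\mathbf 1$. For an affine function $f(z)=\alpha z+\beta$ with $|\alpha|,|\beta|\le1$, let $p(k,f)$ put mass $(1\pm\alpha)/8$ on $\pm h_k$ and mass $3/8\pm(v_0+\rho\beta/4)/2$ on $\pm\mathbf 1$. This distribution is affine in $f$. Its payoff is

$$\tfrac\alpha4h_k+\big(v_0+\tfrac{\rho\beta}4\big)\mathbf 1,$$

whose coordinates are below $1/2$ for large $n$. After the reference slots, list the following in order:

1. the slots $p(k,-1)$ and $p(k,0)$ for $k\in[m]$, given by constant functions;
2. the slots $p(k,f_{k,l})$, in order of increasing $l$;
3. the *last slot* $\frac1m\sum_kp(k,\tau)$, where $\tau=4\Gamma/\rho\le9^{-L}/4$.

The last slot has payoff $(v_0+\Gamma)\mathbf 1$, so $q^*\ge F(v_0+\Gamma)$.

**The last slot is necessary.** Let $z=(z_1,\dots,z_m)$ and $u=\rho H^\top z/m$. Then $Hu=\rho z$ and $\|u\|_1\le\sqrt m\|u\|_2=\rho\|z\|_2\le1$. On the first $4m$ agents set

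$$w_i=\tfrac12\max\{a_iu_{d_i},0\}+\frac{1-\|u\|_1}{4m},$$

and set $w_i=0$ elsewhere. Then $w\in\Delta_n$, $\langle w,s\rangle=0$, and $\langle w,h_k\rangle=\rho z_k$.

The $z_k$ are independent and centered. Hoeffding's inequality gives $\|u\|_\infty\le v_0$, except with probability $2me^{-m^2v_0^2/2}$, which tends to zero with $n$. On this event, reference slot $j$ has $w$-weighted payoff $w_j/2\le v_0$. Each slot $p(k,f)$ in items 1 and 2 has $w$-weighted payoff $v_0+\rho f(z_k)/4\le v_0$.

So any mixture that omits the last slot gives some agent payoff at most $v_0$. By (2), it violates (1).

**The last slot is hard to find.** We answer the queries while disclosing bits. For each $k$, the disclosed bits form a prefix of $\theta_{k,1},\dots,\theta_{k,L}$. If this prefix is incomplete, the slot of the first undisclosed bit is the *next slot* of $k$. It has two possible distributions.

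A *candidate* is a slot paired with a distribution that it could have, given the disclosed bits. The *leader* is a candidate of highest score, with ties resolved toward earlier slots. We maintain the invariant that every earlier answer is determined by the disclosed bits and is not the last slot.

*Claim. While fewer than $mL/2$ bits are disclosed, the leader is either a next slot or a determined slot other than the last.*

By admissibility, an unanswered candidate cannot lead if its distribution is a convex combination of candidates for earlier slots. We show that all the excluded candidates have this form.

Let the next slot of $k$ have depth $l$, and put $a=3^{-l}$. Represent an affine function by its slope and its value at $z_{k,l}$. The two possibilities for $f_{k,l}$ are $(\pm a,a^2/2)$, and the constant $-1$ is $(0,-1)$. At height $-a^2/2$, the triangle on these points has half-width $a(1-a^2/2)/(1+a^2/2)>a/3$. So it contains the rectangle $[-a/3,a/3]\times[-a^2/2,a^2/2]$.

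For $l'>l$, every possible $f_{k,l'}$ has slope at most $a/3$ in absolute value, and

$$|f_{k,l'}(z_{k,l})|\le\frac a3\Big(\tfrac123^{-l'}+\tfrac32(a-3^{-l'})\Big)\le\frac{a^2}2.$$

It therefore lies in the triangle and cannot lead.

For the last slot, note that $m'>m/2$ prefixes are incomplete. For each of them, the midpoint of the two next candidates is a constant function of value at least $9^{-L}/2\ge\tau m/m'$. Mixing it with $p(k,0)$ produces $p(k,\tau m/m')$. Use $p(k,0)$ for the complete prefixes. The average of these $m$ distributions is exactly the last slot. This proves the claim.

Now process a query as follows. If the leader is determined, it is the true answer. Otherwise disclose its bit. With conditional probability $1/2$, the bit matches the leader, which is then the true answer. If it does not match, recompute the leader and repeat. Stop the whole process if $mL/2$ bits have been disclosed.

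Each query discloses at most two bits in expectation. By Markov's inequality, the last slot is ever an answer with probability at most $4T/(mL)$. Lemma A.1 gives $0.65\le4T/(mL)+o(1)$ as $n\to\infty$. Hence $T\ge mL/8=\Omega(n\log(1/\nu))$. $\square$

## C Proof of Theorem 5.2

Let $m=\lfloor n/2\rfloor$ and $\zeta=100\max\{\eta,\sqrt{\ln n/n}\}\le1/2$. We show that a fair policy reveals the biases of $m$ coins.

**The family.** For each $z\in\{\pm1\}^m$, create a terminal state that pays $z_k$ to agent $k$ and $-z_k$ to agent $m+k$. It pays zero to agent $n$ if $n$ is odd. Every agent has a key.

Draw a uniform $\vartheta\in\{\pm1\}^m$. Given $\vartheta$, draw $\tilde z^1,\dots,\tilde z^n\in\{\pm1\}^m$ with independent entries and $\mathbb E\tilde z^j_k=\zeta\vartheta_k$. Obtain $z^j$ from $\tilde z^j$ by setting the coordinate that pays agent $j$, if there is one, to the sign that $j$ prefers.

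List all decoys $[z;j,j']$ first, followed by the slots $[z^j;j]$ for $j\in[n]$. The slot $[z^j;j]$ is uniquely best for agent $j$.

The payoff matrix of these $n$ slots has the form $(1-\xi)Z+\xi I$. Its determinant is a polynomial in $\xi$ that equals 1 at $\xi=1$. There are finitely many possible $Z$, so some $\xi\in(0,1/n)$ makes all these matrices nonsingular. With this $\xi$, every instance is simplicial.

**A fair output determines $\vartheta$.** By Hoeffding's inequality, with probability at least $1-1/n$, every average $\frac1n\sum_j\tilde z_k^j$ is within $2\sqrt{\ln n/n}$ of $\zeta\vartheta_k$. The mean of $F_k$ is within $6/n$ of this average, and the mean of $F_{m+k}$ is within $6/n$ of its negative. By (F5), all standard deviations are at most $1/\sqrt n$.

Since $q^*-\epsilon>1/4$, condition (1) and Chebyshev's inequality put $x_i$ at most $2/\sqrt n+\eta'$ below the mean of $F_i$. So the member of $\{k,m+k\}$ favored by $\vartheta_k$ receives at least $\zeta/2$. Every slot pays this pair a total of at most $\xi<\zeta/2$, so the other member receives a negative payoff.

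Thus, with probability at least $1/2$, the procedure of Lemma A.1 has $\mathrm{sign}(x_k)=\vartheta_k$ for all $k$.

**Each query yields at most one sample.** Whenever a query tests $j$, disclose $\tilde z^j$. By Lemma A.2, the disclosed vectors determine the answer. Given $\vartheta$ and the past, each newly disclosed vector is a fresh sample. So $\vartheta$ can be recovered with probability $1/2$ from $T$ independent samples.

The posterior is a product over $k$. The best recovery probability is therefore $(1-p)^m$, where $p$ is the Bayes error for one coin. A test between equally likely laws $P$ and $P'$ errs with probability at least $\frac14e^{-\mathrm{KL}(P\|P')}$ (Bretagnolle & Huber, 1979). One toss has divergence $\zeta\ln\frac{1+\zeta}{1-\zeta}\le3\zeta^2$, so $p\ge\frac14e^{-3T\zeta^2}$.

Finally, $(1-p)^m\ge1/2$ implies $mp\le1$. Hence

$$T\ge\frac{\ln(m/4)}{3\zeta^2}=\Omega(\min\{n,\eta^{-2}\log n\}).\qquad\square$$

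## D Proof of Theorem 5.3

Here a single hidden vertex of $\mathcal K^*$ decides which of two opposed agents a fair policy must favor.

Agents $3,\dots,n$ have keys, and $\xi=1/2$. For $u\in\{\pm0.9\}$, let $\omega_u$ have payoff $u(e_1-e_2)$. List these slots in order:

1. a slot leading to a state with payoff $\frac12(e_1-e_2)+\frac38\sum_{j\ge3}e_j$;
2. a slot leading to a state with payoff $-\frac12(e_1-e_2)$;
3. all decoys $[\omega_u;j,j']$;
4. the hidden slot $[\omega_{0.9\vartheta};j^*]$, where $\vartheta\in\{\pm1\}$ and $j^*\in\{3,\dots,n\}$ are independent and uniform.

The second slot is uniquely best for agent 2, and the hidden slot for agent $j^*$. The first is uniquely best for everyone else, since a decoy pays at most $1/4$ to an agent with a key. These three payoffs are not collinear, so $\mathcal K^*$ is a triangle.

If $\vartheta=1$, the first coordinates of its vertices are $-0.5$, $0.45$ and $0.5$. Then

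$$F_1(0.05)=0.55^2/0.95<0.32<1/e-\epsilon.$$

Since $\eta'<0.01$, condition (1) forces $x_1>0$. If $\vartheta=-1$, it likewise forces $x_2>0$, and so $x_1=-x_2<0$. The procedure of Lemma A.1 therefore recovers $\vartheta$ with probability at least $0.65$.

Fix its coins, and answer its queries using only the slots in items 1–3. This run does not depend on $(\vartheta,j^*)$ and tests at most $T$ indices. Unless $j^*$ is among them, it equals the true run by Lemma A.2. Thus $0.65\le1/2+T/(n-2)$. $\square$

## E Proofs of Theorems 6.2 and 6.3

If Algorithm 2 returns early, Lemma 6.1 gives $J\ge t(q^*)$ and we are done. Assume that it completes all rounds. Write $u^l$ and $y^l$ for the vectors of round $l$, and $V_{\rm end}$ for the final set.

*Proof of Theorem 6.2.* Every centroid lies in $\Delta_n$, so every round is a probe and $\langle y^l,u^l\rangle\ge0$. If $y^l$ were a multiple of $\mathbf 1$, it would be nonnegative and the algorithm would have returned. So every cut is proper, and (F1) gives

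$$\mathrm{Vol}(V_{\rm end})\le(2/3)^T\,\mathrm{Vol}(\Delta_n).$$

No policy gives agent $i$ more than $J_i(\pi_i^*)$, while $t_i(q)\ge J_i(\pi_i^*)-r_i$. Hence $y^l\le\mathbf 1$.

Suppose no convex combination of the $y^l$ is at least $-\delta\mathbf 1$. By the minimax theorem, some $w^*\in\Delta_n$ has $\langle y^l,w^*\rangle<-\delta$ for all $l$. Every $v\in(1-\delta/2)w^*+(\delta/2)\Delta_n$ then satisfies

$$\langle y^l,v\rangle\le-(1-\delta/2)\delta+\delta/2\le0\le\langle y^l,u^l\rangle.$$

This copy of the simplex survives every cut, so $(\delta/2)^{n-1}\le(2/3)^T$. Since $3\ln(3/2)>1$, this contradicts the choice of $T$. Lemma 6.1 now gives $J_i(\mu)\ge t_i(q^*)-\epsilon c_i/n$.

If $r_i=0$, then $c_i=\eta$ and $J_i(\mu)+\eta\ge t_i(q^*)$.

If $r_i>0$, let $d=\dim\mathcal K^*<n$. The body $\mathcal K^*$ contains the two cones that join any level section of coordinate $i$ to a lowest point and to a highest point. Comparing volumes bounds the density of coordinate $i$ by $d/r_i$. Hence $F_i$ is $(n/r_i)$-Lipschitz, and $F_i(J_i(\mu))\ge q^*-\epsilon$. $\square$

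*Proof of Theorem 6.3.* Now every $y^l$ is a nonzero vector in $[-1,1]^n$. The initial set has volume $4^n/n!\le(4e/n)^n$, so

$$\mathrm{Vol}(V_{\rm end})\le(2/3)^T(4e/n)^n.\tag{3}$$

Suppose no convex combination of probe vectors is at least $-2\delta\mathbf 1$. By the minimax theorem, some $w^*\in\Delta_n$ has $\langle y^l,w^*\rangle<-2\delta$ in every probe round. If there are no probes, take any $w^*\in\Delta_n$.

In a probe round, $u^l$ is within $\ell_1$-distance $\delta$ of the probed weights, so $\langle y^l,u^l\rangle\ge-\delta$. Together with the choice of $y^l$ in the other rounds, this gives

$$\langle y^l,w^*-u^l\rangle\le-\delta\quad\text{for all }l.\tag{4}$$

Consider the set

$$W=\{g\in\mathbb R^n:\|g\|_\infty\le2,\ |\langle y^l,g\rangle|\le2\sqrt n\text{ for all }l\}.$$

A standard Gaussian vector satisfies each of these $n+T$ constraints with probability at least $0.95$. By (F3), $W$ has Gaussian measure at least $0.95^{n+T}$. The Gaussian density is below 1, so $\mathrm{Vol}(W)\ge0.95^{n+T}$.

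Every point of $w^*+\frac\delta{2\sqrt n}W$ has $\ell_1$-norm at most $1+\delta\sqrt n\le2$. By (4), it also survives every cut. Comparing with (3) yields

$$1.425^T\le\left(\frac{8e}{0.95\sqrt n\,\delta}\right)^n\le\left(\frac{23}{\sqrt n\,\delta}\right)^n.$$

Since $3\ln1.425>1$, this contradicts the choice of $T$. Lemma 6.1 gives $J(\mu)\ge t(q^*)-2\delta\mathbf 1\ge t(q^*)-\eta\mathbf 1$. $\square$

## F Proof of Theorem 6.4

We first compare the estimated quantiles with the true ones, and then analyze the probes.

**The estimates.** Let $H_i$ be the CDF of $J_i(\pi_j^*)$ for uniform $j\in[n]$. By (F4), with probability at least $2/3$, we have $\|\hat H_i-H_i\|_\infty\le\delta$ for all $i$. Assume this event and fix $i$.

Sort the values $J_i(\pi_j^*)$ as $a_1\le\dots\le a_n$. Put $a_j=0$ for $j\le0$, and write $\hat a=\hat a^i$. Since the instance is simplicial, $F_i$ is the CDF of $\langle a,\beta\rangle$ for uniform $\beta\in\Delta_n$.

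For $j>k$, we have $\hat H_i(a_j)\ge(j-k)/n$ and $H_i(\hat a_j)\ge(j-2k)/n$. Therefore

$$a_{j-2k}\le\hat a_j\le a_j,$$

and this also holds for $j\le k$. The upper inequality gives $\hat t\le t$, so $q^*$ is attainable on the path $\hat t$.

Put $u=a-\hat a\in[0,1]^n$ and $v=16\delta\le1$. Since $\delta n\ge\ln(1/\epsilon)\ge1$, the lower inequality telescopes to $\sum_ju_j\le2k\le4\delta n=nv/4$. It follows that

$$\sum_j(u_j-v)\le-\tfrac34nv,\qquad\sum_j(u_j-v)^2\le\tfrac54nv.$$

Let $E_j$ be the exponential variables of (F5). For $|x|\le1/2$, we have $\mathbb Ee^{xE_j}=(1-x)^{-1}\le e^{x+x^2}$. Apply Markov's inequality with $x=(u_j-v)/4$ to get

$$\Pr[\langle u,\beta\rangle\ge v]=\Pr\Big[\sum_j(u_j-v)E_j\ge0\Big]\le e^{-3nv/16+5nv/64}\le e^{-\delta n}\le\epsilon.$$

Since $\langle a,\beta\rangle=\langle\hat a,\beta\rangle+\langle u,\beta\rangle$, we conclude that

$$F_i(\hat t_i(q^*)+16\delta)\ge q^*-\epsilon.\tag{5}$$

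**The probes.** This is the usual multiplicative weights calculation. Let $\alpha=\delta/2$ and $\Psi_l=\sum_i\exp(-\alpha\sum_{l'\le l}y_i^{l'})$, so $\Psi_0=n$. We have $y^l\in[-1,1]^n$ and $\langle w^l,y^l\rangle\ge0$. Thus

$$\Psi_l\le\Psi_{l-1}\big(1-\alpha\langle w^l,y^l\rangle+\alpha^2\big)\le\Psi_{l-1}e^{\alpha^2}.$$

Bounding each summand of $\Psi_T$ by $ne^{\alpha^2T}$ gives

$$\frac1T\sum_ly_i^l\ge-\alpha-\frac{\ln n}{\alpha T}\ge-\delta.$$

By Lemma 6.1, $J_i(\mu)\ge\hat t_i(q^*)-\delta$. Combining this with (5) and $\eta=17\delta$ gives $F_i(J_i(\mu)+\eta)\ge q^*-\epsilon$ for every agent. $\square$
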